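\documentclass[aps,notitlepage]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Entanglement Chains Near Saturation:\\
Size- and Dimension-Independent Stability for Pure States on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pure state saturates the chain entanglement inequality, or its extension to a tree, exactly when it consists of independent pure bonds on the edges. We ask whether near saturation forces a pure state to be close to such a bond state, uniformly in the size of the system. The answer is yes when the local spaces may be enlarged: a deficit $\Delta$ gives trace distance $O(\sqrt{\Delta})$, with a constant independent of the number of parties, their finite dimensions, and the tree. The square root is optimal. More precisely, the distance to bond states equals, within a universal factor, the largest correlation, measured in purified distance, between two sets of parties that no edge joins. We also determine exactly how much enlargement is required. For chains of $d$-level parties, local dimension $\lfloor(d+1)^2/4\rfloor$ is necessary and sufficient for a bound independent of the length; over all trees the value is $2^{d-1}$. Uniform stability within the original spaces therefore holds for qubits and fails for every $d\geq3$. For pure states, we deduce sequential recovery of a chain and matrix product approximation with errors and bond dimensions that carry no factor depending on the length.
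\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}

Equality in an entropy inequality often determines the structure of a quantum state. The basic example is strong subadditivity (SSA) \cite{LR73}, whose equality states are the quantum Markov chains \cite{HJPW04}. Entropies of many-body states rarely satisfy such identities exactly. A structure theorem is therefore most useful when it survives a small violation, with an error that does not grow with the system.

For a pure state of parties $A_1,\ldots,A_n$, write $\cE_I$ for the entanglement entropy between a subsystem $I$ and its complement. The Chain Entanglement Inequality (CEI) of Gharahi \cite{Gharahi26}, an instance of the Markov entropy decomposition \cite{PH11}, reads
\begin{equation}\label{intro:CEI}
\Delta_{\mathrm{CEI}}\coloneqq\sum_{j=1}^{n-1}\cE_{A_jA_{j+1}}-\sum_{j=2}^{n-1}\cE_{A_j}\geq0 .
\end{equation}
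Every tree $T$ on the parties has a corresponding deficit $\Delta_T\geq0$. It vanishes precisely on \emph{bond states}: products of bipartite pure states on the edges, embedded by an isometry at each party \cite{HJPW04,PH11,Gharahi26}. For a related inequality on cycles, whose equality states are products over fixed blocks, Ref.~\cite{Gharahi26} bounds the distance to equality independently of $n$ and of the local dimensions. For the CEI, it obtains a sequential-recovery error of at most $\sqrt{(n-2)\ln2\;\Delta_{\mathrm{CEI}}}$ and notes that this does not bound the distance to equality states. This leads to our question: \emph{does a small chain or tree deficit force a pure state to be close to a bond state, however large the system is?}

For mixed states, the analogous statement already fails for three parties. A small conditional mutual information does not place a state near an exact Markov chain uniformly in the dimension \cite{ILW08,CSW12,Sutter18}. The known substitutes are closeness to a recovered state \cite{FR15} or to a local Gibbs state \cite{KB19}. For three parties in a pure state, Uhlmann's theorem gives a positive answer \cite{Uhlmann76,SW02}; this decoupling argument is also a standard tool for one-dimensional systems \cite{BH15}. Repeating it along a chain incurs a new error at every site, even when all the errors have a single long-range cause. The closest size-independent result known to us is the product test of Harrow and Montanaro \cite{HM13,SW22}, which concerns fully product states. For bond states, the tensor factorization inside each party is unknown and must be found together with the bonds.

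Let $\eta_T$ be the trace distance from a pure state to the bond states on $T$, allowing the local spaces to be enlarged. Let $\mu_T$ be the largest purified distance from a marginal $\varrho_{XY}$ to the product states, over disjoint sets $X,Y$ with no edge between them. Our main result, the Tree Stability Inequality (TSI), reads
\begin{equation}\label{intro:TSI}
\mu_T\leq\eta_T\leq C\mu_T\leq C\sqrt{\ln2\;\Delta_T},
\end{equation}
where $C$ is a universal constant. In particular, $C$ does not depend on the depth or the vertex degrees of $T$.

The enlargement cannot be omitted, and its optimal size is explicit. For parties of dimension at most $d$ on trees of maximum degree at most $k$, it is
\begin{equation}\label{intro:D}
D(d,k)\coloneqq\max\Bigl\{r_1\cdots r_k\Bigm| r_i\in\{1,2,\ldots\},\ \sum_{i=1}^{k}(r_i-1)\leq d-1\Bigr\}.
\end{equation}
Bond states of local dimension $D(d,k)$ achieve distance $O(\sqrt{\Delta_T})$. For any smaller dimension, there are pure states whose deficit tends to zero while their distance to all such bond states tends to one. As an application, we remove the factor $\sqrt{n-2}$ from the recovery estimate for pure chains, at the price of a universal constant, using channels on the original spaces.

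Section~\ref{sec:preliminaries} introduces deficits, distances, and bond states. Section~\ref{sec:stability} proves the TSI and determines the optimal local dimension. Section~\ref{sec:applications} treats sharpness, tensor networks, and recovery. Section~\ref{sec:conclusion} lists the questions that remain open.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Entropy and Tree Deficits}

All Hilbert spaces are finite-dimensional, and entropies are in bits. Party $A_v$ has Hilbert space $\cH_v$, and we identify sets of parties with subsets of $[n]\coloneqq\{1,\ldots,n\}$. We write $\cS(X)$ for the von Neumann entropy of $\varrho_X$, $\cS(X\mid N)$ for conditional entropy, and $\cI(X:Y\mid N)$ for conditional mutual information. If the state on $XNY$ is pure, then $\cI(X:Y\mid N)=\cI(X:Y)$.

For a tree $T=([n],E)$ and a possibly mixed state, the tree deficit is \cite{PH11,Gharahi26}
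\begin{equation}\label{deficit}
\Delta_T\coloneqq\sum_{v}\cS(v)-\sum_{\{u,v\}\in E}\cI(u:v)-\cS([n])
=\cS(o)+\sum_{v\neq o}\cS\bigl(v\mid p(v)\bigr)-\cS([n]),
\end{equation}
where $o$ is any root and $p(v)$ is the parent of $v$. For a pure state on a path, $\Delta_T=\Delta_{\mathrm{CEI}}$.

\subsection{Purified Distance and Correlation}

Let $F(\varrho,\sigma)\coloneqq\|\sqrt\varrho\sqrt\sigma\|_1$. The purified distance $P\coloneqq\sqrt{1-F^2}$ is a metric, does not increase under channels, and dominates the trace distance, with equality for pure states \cite{Tomamichel16}. For unit vectors,
\begin{equation}\label{vector-form}
P(\alpha,\beta)=\min_{z\in\mathbb{C}}\|\alpha-z\beta\|,
\end{equation}
and the minimizer has $|z|\leq1$. By Uhlmann's theorem, $P(\varrho,\sigma)$ is attained by suitable purifications. Hence every projector $Q$ satisfies
\begin{equation}\label{projector-bound}
\sqrt{\Tr Q\varrho}\leq\sqrt{\Tr Q\sigma}+P(\varrho,\sigma).
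\end{equation}
If $P_i=P(\varrho_i,\sigma_i)$, multiplicativity of $F$ gives
\begin{equation}\label{P-tensor}
\tfrac12\min\Bigl\{1,\sum_iP_i^2\Bigr\}\leq
P\Bigl(\bigotimes_i\varrho_i,\bigotimes_i\sigma_i\Bigr)^{\!2}
=1-\prod_i(1-P_i^2)\leq\sum_iP_i^2 .
\end{equation}
We measure correlation by the distance to product states,
\begin{equation}
\cC(X:Y)\coloneqq\min_{\sigma,\tau}P(\varrho_{XY},\sigma_X\otimes\tau_Y).
\end{equation}
This quantity does not increase under local channels, is invariant under local isometries, and changes by at most $P(\varrho,\varrho')$ when $\varrho$ is replaced by $\varrho'$.

\begin{lemma}\label{lem:basic}
The correlation $\cC$ has the following properties.
\begin{enumerate}
\item[(a)] $\cC(X:Y)\leq P(\varrho_{XY},\varrho_X\otimes\varrho_Y)\leq3\,\cC(X:Y)$, and $\cC(X:Y)^2\leq\ln2\;\cI(X:Y)$.
\item[(b)] For a state $\bigotimes_i\varrho_{X_iY_i}$, with $X=\bigcup_iX_i$ and $Y=\bigcup_iY_i$,
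\begin{equation*}
\min\Bigl\{1,\sum_i\cC(X_i:Y_i)^2\Bigr\}\leq18\,\cC(X:Y)^2 .
\end{equation*}
\item[(c)] Postselecting on a product projector $K_X\otimes K_Y$ of probability at least $1/2$ increases $\cC(X:Y)$ by a factor of at most $\sqrt2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the minimizing $\sigma_X$ and $\tau_Y$ are each within $\cC(X:Y)$ of the corresponding marginal, so the triangle inequality gives the factor three. The standard comparison of fidelity with relative entropy \cite{Tomamichel16} gives $F(\varrho_{XY},\varrho_X\otimes\varrho_Y)^2\geq2^{-\cI(X:Y)}$, and $1-2^{-x}\leq x\ln2$. For (b), apply Eq.~\eqref{P-tensor} with $\sigma_i=\varrho_{X_i}\otimes\varrho_{Y_i}$ and use (a).

For (c), choose purifications $\alpha$ of $\varrho_{XY}$ and $\beta$ of a nearest product state with $\|\alpha-z\beta\|=\cC(X:Y)$. With $K=K_X\otimes K_Y$, we have $\|K\alpha-zK\beta\|/\|K\alpha\|\leq\sqrt2\,\cC(X:Y)$. If $K\beta\neq0$, its marginal on $XY$ is a product, and Eq.~\eqref{vector-form} proves the claim. If $K\beta=0$, then $\sqrt2\,\cC(X:Y)\geq1$ and the claim is trivial.
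\end{proof}

\subsection{Trees and Bond States}

Let $\psi$ be a pure state on a tree $T$ with $n\geq2$ vertices. Two vertex sets are \emph{separated} if they are disjoint and no edge joins them. They need not be connected, and they may be empty. Put
\begin{equation}
\mu_T(\psi)\coloneqq\max\{\cC(X:Y)\mid X,Y\text{ separated in }T\}.
\end{equation}

A \emph{frame} consists of a half-edge space $\cH_{v,e}$ for each vertex $v$ and edge $e\ni v$, a unit vector $\omega_e\in\cH_{u,e}\otimes\cH_{v,e}$ for each edge $e=\{u,v\}$, and isometries $J_v:\cH_v\to\bigotimes_{e\ni v}\cH_{v,e}$. Write $J\coloneqq\bigotimes_vJ_v$, $\phi_{S}\coloneqq\bigotimes_{e\in S}\omega_e$ for $S\subseteq E$, and $\phi\coloneqq\phi_E$. The \emph{error} of the frame is $P(J\psi,\phi)$, and
\begin{equation}
\eta_T(\psi)\coloneqq\inf_{\text{frames}}P(J\psi,\phi).
\end{equation}

A \emph{bond state} on local spaces $\cK_v$ is a vector $(\bigotimes_vV_v)\phi$, where $V_v:\bigotimes_{e\ni v}\cH_{v,e}\to\cK_v$ are isometries. The number $\eta_T(\psi)$ is the infimum of the trace distance from $\psi$ to bond states on spaces $\cK_v\supseteq\cH_v$. Indeed, a frame gives such a state by identifying $\cH_v$ with its image under $J_v$. Conversely, after one half-edge space at $v$ is enlarged, $V_v^{-1}$ extends to an isometry on all of $\cK_v$, whose restriction to $\cH_v$ serves as $J_v$.

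We always root $T$ at a leaf $o$. The \emph{level} of a vertex is its distance from $o$, and the \emph{depth} of $T$ is the largest level. For $k\geq1$, the tree $T_k$ is obtained by merging each vertex of level $k$ with all its descendants into a single party. Separated sets of $T_k$ are separated in $T$, and $T_1$ is a single edge. Thus
\begin{equation}\label{coarse}
\mu_{T_k}\leq\mu_T,\qquad\eta_{T_1}=0 .
\end{equation}

\section{Stability Inequalities}\label{sec:stability}

\subsection{Separated Subsystems, Stars, and Shallow Trees}

We first show that the deficit controls every separated pair, however often the two sets alternate along the tree. This is a quantitative form of the global Markov property; for classical counterparts, see Ref.~\cite{Kenig21}.

\begin{lemma}[Separated-Subsystem Inequality]\label{lem:separated}
Let $[n]=X\sqcup N\sqcup Y$, with $X,Y$ separated in a tree $T$. Every state satisfies $\cI(X:Y\mid N)\leq\Delta_T$. Consequently, every pure state satisfies $\mu_T^2\leq\ln2\;\Delta_T$.
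\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=1$ being trivial. Let $v$ be a leaf with neighbor $p$. By Eq.~\eqref{deficit},
\begin{equation*}
\Delta_T-\Delta_{T-v}=\cS(v\mid p)-\cS\bigl(v\mid[n]\setminus\{v\}\bigr),
\end{equation*}
where $\Delta_{T-v}$ is evaluated on the marginal. After exchanging $X$ and $Y$ if necessary, neither $v$ nor $p$ lies in $Y$. Put $X'=X\setminus\{v\}$ and $N'=N\setminus\{v\}$. Whether $v\in X$ or $v\in N$, the chain rule and SSA give
\begin{equation*}
\cI(X:Y\mid N)\leq\cI(X'v:Y\mid N')=\cI(X':Y\mid N')+\cS(v\mid X'N')-\cS\bigl(v\mid[n]\setminus\{v\}\bigr).
\end{equation*}
The first term is at most $\Delta_{T-v}$. Since $p\in X'N'$, SSA also gives $\cS(v\mid X'N')\leq\cS(v\mid p)$. This completes the induction. The last assertion follows from purity and Lemma~\ref{lem:basic}(a).
\end{proof}

Vertices of large degree are handled by the product test. We use the following consequence of Ref.~\cite[Theorem~1]{HM13}. If a pure $k$-partite state $\Psi$ has largest squared overlap $1-\varepsilon$ with a fully product unit vector, then its marginals $\Psi_S$ satisfy
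\begin{equation}\label{product-test}
2^{-k}\sum_{S\subseteq[k]}\Tr\Psi_S^2\leq1-\tfrac{11}{512}\,\varepsilon .
\end{equation}

\begin{lemma}[Star Stability Inequality]\label{lem:star}
Every pure state on a star $T$ satisfies $\eta_T\leq14\,\mu_T$.
\end{lemma}
\begin{proof}
Let $\varrho$ be the marginal on the $k$ leaves. Let $\Psi=|\sqrt\varrho\rangle$ be its canonical purification, with each leaf grouped with its mirror copy. For any state $\sigma$, H\"older's inequality gives
\begin{equation*}
F(\varrho,\sigma)^2\leq\|\varrho^{1/4}\sigma^{1/4}\|_2^2=\Tr\sqrt\varrho\sqrt\sigma=\langle\sqrt\varrho\,|\sqrt\sigma\rangle .
\end{equation*}
The two sides of any bipartition of the leaves are separated. Taking $\sigma$ to be a nearest product state shows that the largest Schmidt weight of $\Psi$ across that bipartition is at least $(1-\mu_T^2)^2$. Every purity in Eq.~\eqref{product-test} is therefore at least $1-4\mu_T^2$, and $\varepsilon\leq\frac{2048}{11}\mu_T^2\leq(14\mu_T)^2$. Tracing out the mirror copies places $\varrho$ within purified distance $14\mu_T$ of a state $\bigotimes_i\sigma_i$. Choose purifications of the $\sigma_i$ as bonds. Uhlmann's theorem supplies the isometry at the center.
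\end{proof}

All stars on one level can be treated simultaneously.

\begin{lemma}[One-Level Inequality]\label{lem:level}
For every pure state on a tree $T$ and every $k\geq1$,
\begin{equation}\label{one-level}
\eta_{T_{k+1}}+\mu_T\leq61\,(\eta_{T_k}+\mu_T).
\end{equation}
In particular, $\eta_T\leq61^3\mu_T$ if $T$ has depth at most four.
\end{lemma}
\begin{proof}
Take a frame for $T_k$ with error $\eta'$. We may assume that $J_v$ is the identity at every merged leaf $v$ of level $k$. Indeed, replacing its bond $\omega$ by a unit vector proportional to $J_v^\dagger\omega$, or by any unit vector if $J_v^\dagger\omega=0$, does not decrease the overlap.

That bond is then a pure state on a star. The center is the original party $v$, and the leaves are the half-edge of $p(v)$ and the merged subtrees of the children of $v$. Let $\mu_v$ be the value of $\mu$ for this star. It is attained by sets of leaves $X_v,Y_v$, named so that the half-edge of $p(v)$ is not in $Y_v$.

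Put $Y=\bigcup_vY_v$. Let $X$ contain all vertices of level below $k$ and all vertices of $T_{k+1}$ of level $k+1$ outside $Y$. These sets are separated, so $\cC(X:Y)\leq\mu_T+\eta'$ in the state $\phi$. The bonds are independent, and each $X_v$ is a subsystem of $X$. Lemma~\ref{lem:basic}(b) therefore gives
\begin{equation*}
\min\Bigl\{1,\sum_v\mu_v^2\Bigr\}\leq18(\mu_T+\eta')^2 .
\end{equation*}
Apply Lemma~\ref{lem:star} to every star. By Eq.~\eqref{P-tensor}, this gives a frame on $T_{k+1}$ for $\phi$ with error at most $14\sqrt{18}\,(\mu_T+\eta')\leq60(\mu_T+\eta')$. Composing the two frames yields $\eta_{T_{k+1}}\leq\eta'+60(\mu_T+\eta')$. Taking the infimum over $\eta'$ proves Eq.~\eqref{one-level}. The last assertion follows from $\eta_{T_1}=0$.
\end{proof}

\subsection{Arbitrary Trees}

Iterating Lemma~\ref{lem:level} loses a constant factor per level. The next result recovers this loss whenever the error is small. As in Ref.~\cite{HM13}, we expand the state around a nearly best approximant. Excitations of distant bonds are detected directly as correlations. For nearby bonds, we retain a sparse random family of shallow subtrees and postselect on all other bonds. The retained subtrees become almost independent, so their errors add up within a single separated pair.

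\begin{proposition}[Self-Improvement Inequality]\label{prop:improve}
There is a universal constant $C_1$ such that every pure state on a tree $T$ satisfies
\begin{equation}\label{improve}
\eta_T^2\leq C_1\bigl(\mu_T^2+\eta_T^4\bigr).
\end{equation}
\end{proposition}
\begin{proof}
Write $\eta=\eta_T$ and $\mu=\mu_T$. By taking $C_1\geq2$, we may assume $\eta^2<1/2$. For a small $\tau>0$, fix a frame with squared error $\delta\leq\eta^2+\tau\leq1/2$, and identify $\psi$ with $J\psi$. The projectors $\Pi_e=|\omega_e\rangle\langle\omega_e|$ act on disjoint tensor factors. For $S\subseteq E$, put
\begin{equation*}
\psi_S\coloneqq\prod_{e\in S}(1-\Pi_e)\prod_{e\notin S}\Pi_e\,\psi,\qquad\pi(S)\coloneqq\|\psi_S\|^2 .
\end{equation*}
Then $\pi$ is a probability distribution. After a change of phase, $\psi_\emptyset=a\phi$ with $a=\sqrt{1-\delta}$.

Call $S$ \emph{spread} if it contains two edges whose endpoint sets are separated. Call every other nonempty set \emph{local}. Thus
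\begin{equation}\label{split}
\delta=\pi(\text{spread})+\pi(\text{local}).
\end{equation}

\emph{Step 1: spread sets.}
For separated $X,Y$, let $Q_X=1-\prod_{e\subseteq X}\Pi_e$, and define $Q_Y$ likewise. Each has expectation at most $\delta$. Apply Eq.~\eqref{projector-bound} to $Q_XQ_Y$ and $\varrho_X\otimes\varrho_Y$. By Lemma~\ref{lem:basic}(a),
\begin{equation*}
\pi\{S\mid S\text{ has an edge inside }X\text{ and an edge inside }Y\}\leq(3\mu+\delta)^2 .
\end{equation*}
Now delete each vertex independently with probability $1/2$, and assign each remaining component to $X$ or $Y$ independently and uniformly. The resulting sets are separated. If edges $e,f$ have separated endpoint sets, the shortest path between them has an interior vertex. With probability $2^{-5}$, that vertex is deleted and the four endpoints survive. Hence $e\subseteq X$ and $f\subseteq Y$ with probability at least $2^{-7}$. Averaging gives
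\begin{equation}\label{spread}
\pi(\text{spread})\leq128\,(3\mu+\delta)^2 .
\end{equation}

\emph{Step 2: windows.}
For $v\neq o$, the \emph{window} $W_v$ consists of the edges $\{p(x),x\}$ for which $x$ is $v$ or a descendant at most three generations below $v$. It is a tree of depth at most four, rooted at its leaf $p(v)$. If a vertex of a window is not a leaf of that window, then all its edges in $T$ belong to the window.

Every local set $S$ lies in a window. To see this, choose $\{p(x),x\}\in S$ with $x$ of least level. Any edge $\{p(y),y\}\in S$ has an endpoint within distance one of $\{p(x),x\}$, and the level of $y$ is at least that of $x$. Thus $y$ is a child or grandchild of $p(x)$, or a grandchild of $x$. It follows that $S\subseteq W_{p(x)}$ if $p(x)\neq o$, and $S\subseteq W_x$ otherwise.

Put $\delta_W\coloneqq\sum_{\emptyset\neq S\subseteq W}\pi(S)$. The windows $W_v$ whose vertices $v$ have a fixed level modulo four are edge-disjoint. One of these four families, denoted by $\cW$, satisfies
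\begin{equation}\label{family}
\tfrac14\,\pi(\text{local})\leq\sum_{W\in\cW}\delta_W\leq\delta .
\end{equation}

\emph{Step 3: a single window.}
For $W\in\cW$, the partial inner product
\begin{equation*}
\chi_W\coloneqq a^{-1}\langle\phi_{E\setminus W}|\psi\rangle=\phi_W+\xi_W,
\qquad\xi_W\perp\phi_W,\qquad\|\xi_W\|^2=\delta_W/a^2,
\end{equation*}
is a vector on the tree $W$, each vertex of which holds its half-edges in $W$. Let $\eta_W,\mu_W$ refer to its normalization.

A frame for this state, together with the unchanged bonds outside $W$, gives a frame for $\psi$. Hence
\begin{equation*}
(a^2+\delta_W)(1-\eta_W^2)\leq1-\eta^2\leq a^2+\tau .
\end{equation*}
Since $a^2+\delta_W\leq1$, Lemma~\ref{lem:level} implies
\begin{equation}\label{window}
\delta_W\leq\eta_W^2+\tau\leq L\mu_W^2+\tau,\qquad L\coloneqq61^6 .
\end{equation}
Comparison with $\phi_W$, whose separated marginals are products, also gives $\mu_W^2\leq\delta_W/a^2$. In particular, $\sum_{W\in\cW}\mu_W^2\leq2\delta\leq1$.

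\emph{Step 4: several windows.}
Fix a subfamily $\cA\subseteq\cW$ with edge set $E_\cA$, and put
\begin{equation*}
\chi_\cA\coloneqq a^{-1}\langle\phi_{E\setminus E_\cA}|\psi\rangle,\qquad
r_\cA\coloneqq\pi\{S\subseteq E_\cA\mid S\text{ meets at least two windows of }\cA\}.
\end{equation*}
The vectors $\chi_\cA$ and $\bigotimes_{W\in\cA}\chi_W$ have the same components with excitations in at most one window. The rest of $\chi_\cA$ has squared norm $r_\cA/a^2\leq2r_\cA$. The rest of the product has squared norm at most $\exp(s)-1-s\leq s^2$, where $s=\sum_{W\in\cA}\|\xi_W\|^2\leq2\delta\leq1$. Since $\|\chi_\cA\|\geq1$, Eq.~\eqref{vector-form} shows that the normalized vectors satisfy
\begin{equation}\label{almost-product}
P\Bigl(\chi_\cA,\bigotimes_{W\in\cA}\chi_W\Bigr)\leq\sqrt{2r_\cA}+2\delta .
\end{equation}

For each $W\in\cA$, choose separated sets $X_W,Y_W$ attaining $\mu_W$, and regard them as two colors. We may assume that every leaf of $W$ is colored. An uncolored leaf can take the color of its neighbor, or either color if the neighbor has none. This preserves separation and does not decrease the correlation.

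We extend these colorings to $T$. Partition $E$ into pieces: the windows of $\cA$ and the single edges outside $E_\cA$. Color $o$ arbitrarily, and process the pieces from the root downward. When a piece is reached, its top vertex is already colored, because it is $o$ or a leaf of the piece above. For a single edge, copy that color to the lower endpoint. For a window, use its own coloring, exchanging the names $X_W,Y_W$ if necessary to match the top vertex.

The resulting color classes $X\supseteq\bigcup_WX_W$ and $Y\supseteq\bigcup_WY_W$ are separated in $T$. Moreover, every edge outside $E_\cA$ lies inside $X$ or inside $Y$. The postselection defining $\chi_\cA$ is therefore a product projector $K_X\otimes K_Y$, of probability at least $a^2\geq1/2$. By Lemma~\ref{lem:basic}(c), the correlation between $\bigcup_WX_W$ and $\bigcup_WY_W$ in the normalized state $\chi_\cA$ is at most $\sqrt2\mu$. Equation~\eqref{almost-product} and Lemma~\ref{lem:basic}(b) now give
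\begin{equation}\label{many-windows}
\sum_{W\in\cA}\mu_W^2\leq18\bigl(\sqrt2\mu+\sqrt{2r_\cA}+2\delta\bigr)^2
\leq108\,\bigl(\mu^2+r_\cA+2\delta^2\bigr).
\end{equation}

\emph{Step 5: sparse sampling.}
Include each window of $\cW$ in $\cA$ independently with probability $q$. A set $S$ contributes to $r_\cA$ only if it meets at least two windows and all the windows it meets are selected. The expectation of $r_\cA$ is thus at most $q^2\delta$, whereas the left-hand side of Eq.~\eqref{many-windows} has expectation $q\sum_{W\in\cW}\mu_W^2$. Together with Eqs.~\eqref{family} and~\eqref{window}, this yields
\begin{equation*}
\pi(\text{local})\leq432L\Bigl(q\delta+\frac{\mu^2+2\delta^2}{q}\Bigr)+4n\tau .
\end{equation*}
Choose $q=1/(864L)$, so that the first term is $\delta/2$. Equations~\eqref{split} and~\eqref{spread} then give $\delta\leq C_1(\mu^2+\delta^2)+8n\tau$ with a universal $C_1$. Letting $\tau\to0$ proves Eq.~\eqref{improve}.
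\end{proof}

Equation~\eqref{improve} says nothing when $\eta_T$ is large. We exclude that case by alternating it with Lemma~\ref{lem:level}. An alternation of induction and self-improvement also underlies soundness proofs for low-degree tests \cite{JNVWY20}.

\begin{theorem}[Tree Stability Inequality]\label{thm:TSI}
There is a universal constant $C$ such that, for every tree $T$ with $n\geq2$ vertices and every pure state $\psi\in\bigotimes_v\cH_v$,
\begin{equation}\label{TSI}
\mu_T\leq\eta_T\leq C\mu_T\leq C\sqrt{\ln2\;\Delta_T}.
\end{equation}
\end{theorem}
\begin{proof}
Separated subsystems of a bond state are in a product state, which gives the first inequality. The last is Lemma~\ref{lem:separated}.

Put $K=\sqrt{2C_1}$ and $C=61K(K+1)$. By Proposition~\ref{prop:improve}, on any tree $\eta\leq1/K$ implies $\eta\leq K\mu$. If $\mu_T>1/C$, then $\eta_T\leq1\leq C\mu_T$. Otherwise, we prove $\eta_{T_k}\leq K\mu_T$ by induction on $k$. The case $k=1$ is Eq.~\eqref{coarse}. Given the claim for $k$, Lemma~\ref{lem:level} gives
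\begin{equation*}
\eta_{T_{k+1}}\leq61(K+1)\mu_T\leq1/K .
\end{equation*}
Hence $\eta_{T_{k+1}}\leq K\mu_{T_{k+1}}\leq K\mu_T$. Since $T_k=T$ for large $k$, the theorem follows.
\end{proof}

\begin{remark}
The value of $C$ produced by this proof is very large, and we have not optimized it. The content of Theorem~\ref{thm:TSI} is its uniformity and its rate.
\end{remark}

\subsection{Optimal Local Dimension}

Frames may use arbitrarily large spaces. We now determine the dimension that is actually needed. The quantity in Eq.~\eqref{intro:D} satisfies
\begin{equation}
D(d,2)=\Bigl\lfloor\frac{(d+1)^2}{4}\Bigr\rfloor,\qquad
D(d,k)=2^{d-1}\quad\text{for }k\geq d-1 .
\end{equation}
The first identity follows by maximizing $r_1r_2$ subject to $r_1+r_2\leq d+1$, and the second from $r\leq2^{r-1}$. Note also that $D(d,k)\geq d$.

\begin{theorem}[Optimal Local Dimension]\label{thm:dimension}
Let $d,k\geq2$ and $D=D(d,k)$.
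\begin{enumerate}
\item[(a)] Let $\psi$ be a pure state with local dimensions at most $d$ on a tree $T$ of maximum degree at most $k$. Embed each $\cH_v$ in $\mathbb{C}^D$. There is a bond state on $(\mathbb{C}^D)^{\otimes n}$, with bonds of Schmidt rank at most $d$, within trace distance $(1+\sqrt2)\,\eta_T$ of $\psi$.
\item[(b)] There is a sequence of trees of maximum degree $k$, which are paths for $k=2$, carrying pure states of local dimension at most $d$ with $\Delta_T\to0$ and the following property. Their trace distance to the set of bond states whose one-party marginals all have rank less than $D$ tends to one, even if the local spaces are enlarged arbitrarily.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take a frame with squared error $\delta$. Let $G_v=J_vJ_v^\dagger$ and $g_v=\langle\phi|G_v|\phi\rangle$. If $U$ is either class of the bipartition of $T$, then the marginal of $\phi$ on $U$ is fully product. Since each $G_v$ fixes $J\psi$,
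\begin{equation}\label{support}
\prod_{v\in U}g_v=\Bigl\|\prod_{v\in U}G_v\,\phi\Bigr\|^2\geq1-\delta,
\qquad\text{and hence}\qquad\prod_vg_v\geq(1-\delta)^2 .
\end{equation}

Let $\lambda^e_0\geq\lambda^e_1\geq\cdots$ be the Schmidt weights of $\omega_e$, padded with zeros, and let $\Lambda_e(r)$ be the sum of the first $r$. The marginal of $\phi$ at $v$ has eigenvalues $\prod_{e\ni v}\lambda^e_{x_e}$. The index vectors $x$ of $d$ largest eigenvalues can be chosen to form a set closed under decreasing a coordinate. Let $r_{v,e}-1$ be the largest $e$-coordinate in this set. The set contains the origin and $r_{v,e}-1$ further points on each axis, so
\begin{equation*}
\sum_{e\ni v}(r_{v,e}-1)\leq d-1,\qquad\prod_{e\ni v}r_{v,e}\leq D .
\end{equation*}
The projector $G_v$ has rank at most $d$. Thus $g_v$ is at most the sum of the $d$ largest eigenvalues, which is at most $\prod_{e\ni v}\Lambda_e(r_{v,e})$.

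Truncate each bond $e=\{u,v\}$ to its first $r_e=\min\{r_{u,e},r_{v,e}\}\leq d$ Schmidt vectors and normalize. The resulting product $\phi'$ satisfies
\begin{equation*}
|\langle\phi|\phi'\rangle|^2=\prod_e\Lambda_e(r_e)\geq\prod_v\prod_{e\ni v}\Lambda_e(r_{v,e})\geq(1-\delta)^2 .
\end{equation*}
Hence $P(J\psi,\phi')\leq(1+\sqrt2)\sqrt\delta$.

At each vertex, the truncated half-edge spaces have total dimension at most $D$. The restriction of $J_v^\dagger$ to their tensor product is a contraction into $\mathbb{C}^D$, and therefore a convex combination of isometries into $\mathbb{C}^D$. The overlap $\langle\psi|\bigotimes_vJ_v^\dagger|\phi'\rangle$ is multilinear in these contractions. Some choice of isometries thus gives an overlap of at least the same modulus. The bond states of the stated form make up a compact set, so we may let $\sqrt\delta\to\eta_T$.

(b) Choose $r_1,\ldots,r_k$ attaining $D$, and let $0<\beta<1/d$. Consider the strings $x\in\prod_i\{0,\ldots,r_i-1\}$ with at most one nonzero coordinate. There are at most $d$ of them. Give each nonzero string probability $p_x=\beta$ and the zero string the remaining probability $p_0>\beta$. On a star with $k$ leaves, put
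\begin{equation}\label{gadget}
|\gamma\rangle=\sum_x\sqrt{p_x}\,|x\rangle_{\mathrm{center}}\,|x_1\rangle\cdots|x_k\rangle .
\end{equation}
Write $x_{-i}$ for $x$ with its $i$th coordinate removed, $H$ for Shannon entropy, and $q_i=p_0+(r_i-1)\beta$. The center has entropy $H(x)$, and the center together with leaf $i$ has entropy $H(x_{-i})$. The deficit of $\gamma$ is therefore
\begin{equation*}
H(x)-\sum_iH(x_i\mid x_{-i})=(k-1)\,p_0\log_2p_0-\sum_iq_i\log_2q_i=O(\beta^2).
\end{equation*}
The first-order terms cancel because $(k-1)(p_0-1)=\sum_i(q_i-1)$.

Take $N=\lceil\beta^{-3/2}\rceil$ copies of $\gamma$. Connect the second leaf of each star to the first leaf of the next through a new party in the state $|0\rangle$. This gives a pure state $\psi$ on a tree of maximum degree $k$. The new edges carry no mutual information, so $\Delta_T=O(N\beta^2)\to0$ as $\beta\to0$.

Let $\varphi$ be a bond state with all one-party ranks less than $D$. Consider one star, and let $s_1,\ldots,s_k$ be the Schmidt ranks of its bonds in $\varphi$. Their product is the rank at the center, so $s_i<r_i$ for some $i$. The outward half-edges of the star are in a product state. Decomposing it into pure product states expresses the marginal of $\varphi$ on the star as a mixture of pure states of Schmidt rank $s_i$ between leaf $i$ and the rest. Across this cut, $\gamma$ has $r_i$ nonzero Schmidt weights, each at least $\beta$. Its squared fidelity with the marginal is thus at most $1-\beta$. The stars are pairwise separated, so their joint marginal in $\varphi$ is a product. Consequently, $|\langle\psi|\varphi\rangle|^2\leq(1-\beta)^N\to0$.
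\end{proof}

Since $D(2,k)=2$, qubits need no enlargement.

\begin{corollary}[Qubit Stability Inequality]\label{cor:qubits}
Every pure state of qubits on a tree $T$ is within trace distance $O(\sqrt{\Delta_T})$, with a universal constant, of a product of one-qubit states and two-qubit states on disjoint edges.
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:TSI} and~\ref{thm:dimension}(a) with $d=2$. Two entangled bonds cannot meet at a two-dimensional party.
\end{proof}

For $d\geq3$, one has $D(d,2)>d$. Theorem~\ref{thm:dimension}(b) then gives pure chains whose deficit tends to zero and which become orthogonal to every pure CEI equality state in the original spaces.

\section{Examples and Applications}\label{sec:applications}

\subsection{Representative States and Sharpness}

The first example shows that the square root in Eq.~\eqref{TSI} is optimal, and that the definition of $\mu_T$ must include interleaved sets.

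\begin{example}\label{ex:rate}
For small $\varepsilon>0$, consider the three-party chain
\begin{equation*}
|\psi_\varepsilon\rangle=\frac12\sum_{b,c\in\{0,1\}}\sqrt{1+(-1)^{b+c}\varepsilon}\;|b\rangle_{A_1}|bc\rangle_{A_2}|c\rangle_{A_3}.
\end{equation*}
Here $\Delta_{\mathrm{CEI}}=\cI(A_1:A_3)=O(\varepsilon^2)$. The endpoint marginal has trace distance $\varepsilon/2$ from the product of its marginals. Lemma~\ref{lem:basic}(a) thus gives $\eta_T\geq\mu_T\geq\varepsilon/6$.

Now place $N$ copies in a row. Across any single deleted site, the mutual information between the left and right parts is still $O(\varepsilon^2)$. However, the two endpoints of every copy can be assigned to separated sets, with alternating orientation. Lemma~\ref{lem:basic}(b) shows that $\mu_T$ is at least a constant multiple of $\min\{1,\sqrt N\varepsilon\}$.
\end{example}

The next example shows that trees cannot be replaced by arbitrary graphs.

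\begin{example}\label{ex:square}
Place the four-qutrit state $\frac13\sum_{i,j\in\mathbb{Z}_3}|i,j,i+j,i+2j\rangle$ on a square. All its two-party marginals are maximally mixed, so all separated subsystems are uncorrelated. A bond state with these marginals would have only unentangled bonds and would be fully product. This state is therefore not a bond state on the square.
\end{example}

\subsection{Tensor Networks}

For a pure state and $1\leq m\leq n-2$, the deficit of the Hyperchain Entanglement Inequality of Ref.~\cite{Gharahi26} is
\begin{equation}
\Delta_m\coloneqq\sum_{j=1}^{n-m}\cE_{A_j\cdots A_{j+m}}-\sum_{j=1}^{n-m-1}\cE_{A_{j+1}\cdots A_{j+m}}
=\sum_{t=1}^{n}\cS\bigl(A_t\mid A_{t-m}\cdots A_{t-1}\bigr),
\end{equation}
where parties with nonpositive indices are omitted. A small value yields a matrix product state (MPS) approximation of the entire state.

\begin{corollary}[Hyperchain Stability and MPS Approximation]\label{cor:MPS}
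Let $\psi$ be a pure state with local dimensions at most $d$, where $d\geq2$. Group the parties into consecutive blocks of length $m$, the last possibly shorter. The path $T$ of blocks satisfies $\eta_T\leq C\sqrt{\ln2\;\Delta_m}$. Moreover, some open-boundary MPS on the original spaces, with bond dimension at most $d^{2m-1}$, is within trace distance $(1+\sqrt2)\,C\sqrt{\ln2\;\Delta_m}$ of $\psi$.
\end{corollary}
\begin{proof}
By Eq.~\eqref{deficit} and the chain rule, $\Delta_T$ is the sum over $t$ of the entropy of $A_t$ conditioned on the previous block and the earlier parties of its own block. This conditioning includes $A_{t-m}\cdots A_{t-1}$, so SSA gives $\Delta_T\leq\Delta_m$. Theorem~\ref{thm:TSI} proves the first claim.

Theorem~\ref{thm:dimension}(a) gives a bond state of the blocks with bond ranks at most $d^m$. Project each block onto its original space and normalize; if the projection vanishes, the claimed bound is at least one and any product state suffices. This operation neither decreases the overlap with $\psi$ nor increases the Schmidt ranks between blocks. Moving a cut across at most $m-1$ further parties multiplies its rank by at most $d^{m-1}$. Every prefix cut thus has Schmidt rank at most $d^{2m-1}$, which is the required MPS condition.
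\end{proof}

\subsection{Recoverability}

Finally, the TSI removes the dependence on length from sequential recovery of a pure chain. The channels below act on the original spaces, whatever their dimensions.

\begin{proposition}[Length-Independent Sequential Recovery]\label{prop:recovery}
For every pure state $\psi$ of $n\geq3$ parties, there are channels $\mathcal{R}_t:A_{t-1}\to A_{t-1}A_t$, $3\leq t\leq n$, whose successive application to $\varrho_{A_1A_2}$ produces a state $\widetilde\varrho$ with
\begin{equation}
\tfrac12\bigl\||\psi\rangle\langle\psi|-\widetilde\varrho\bigr\|_1\leq8C\sqrt{\ln2\;\Delta_{\mathrm{CEI}}}.
\end{equation}
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:TSI} and compactness of the set of channels, it suffices to obtain error $8\sqrt\delta$ from any frame of squared error $\delta$. We may assume $\delta\leq1/2$. Regard $\cH_t$ as the range of $G_t=J_tJ_t^\dagger$. Equation~\eqref{support} gives $\sum_t(1-g_t)\leq-2\ln(1-\delta)\leq4\delta$.

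Let $\mathcal{N}_t$ discard the right half-edge of party $t-1$ and prepare the bond between parties $t-1$ and $t$. If $t<n$, it also prepares the marginal of the next bond on the right half-edge of party $t$. This channel maps the marginal of $\phi$ on the first $t-1$ parties to its marginal on the first $t$. Define $\mathcal{R}_t$ by applying $\mathcal{N}_t$, testing the projector $Q_t=G_{t-1}\otimes G_t$, and resetting both parties to a fixed state in $\cH_{t-1}\otimes\cH_t$ upon failure. Its output always lies in the original spaces.

First take as input the marginal of $\phi$ on $A_1A_2$, with purification $\Phi_2=\Phi'_2$. Let $U_t$ be a Stinespring isometry of $\mathcal{N}_t$, and put $\Phi_t=U_t\Phi_{t-1}$ and $\Phi'_t=Q_tU_t\Phi'_{t-1}$. As in the noncommutative union bound \cite{Sen12}, the decomposition
\begin{equation*}
\Phi_t-\Phi'_t=(1-Q_t)\Phi_t+Q_tU_t(\Phi_{t-1}-\Phi'_{t-1})
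\end{equation*}
is orthogonal. Hence $\|\Phi_n-\Phi'_n\|^2\leq\sum_{t=3}^{n}(2-g_{t-1}-g_t)\leq8\delta$. The branch in which every test succeeds therefore differs from $|\phi\rangle\langle\phi|$ by at most $2\sqrt{8\delta}$ in trace norm. The other branches have total probability at most $2\sqrt{8\delta}$. The output is thus within trace distance $2\sqrt{8\delta}$ of $\phi$.

Replacing the input by $\varrho_{A_1A_2}$ and the target by $\psi$ adds at most $2\sqrt\delta$. The total is less than $8\sqrt\delta$ when $\delta>0$, and zero otherwise.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For pure states on a tree, correlation between separated subsystems determines the distance to bond states on enlarged local spaces up to a universal factor. The chain and tree entanglement inequalities are consequently stable at the optimal square-root rate, with no dependence on size, dimension, or vertex degree. The exact local dimension needed for this uniformity is $D(d,k)$. It exceeds the physical dimension for every $d\geq3$, already on paths.

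Three questions remain open. The first is the best constant in Theorem~\ref{thm:TSI}. The second concerns large deficits, where our bound is trivial: does every pure state have squared overlap at least $2^{-O(\Delta_T)}$ with a bond state on enlarged spaces? The third is whether the comparison between $\eta$ and $\mu$ extends to cycles of length at least five. Example~\ref{ex:square} excludes the square, and our induction has no starting point on a cycle, since no single party disconnects it.

\end{document}
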